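# The Price of Almost Sure Convergence for Monotone Multi-agent Systems on Semidefinite Matrix Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The aim of this paper is to determine how fast a merely monotone stochastic Nash game on semidefinite matrix spaces can be solved when the iterates must also converge almost surely to a single equilibrium. Majlesinasab, Yousefian and Feizollahi announced almost sure convergence, and proved the rate $O(1/\sqrt T)$, for averaged matrix mirror descent. We show that no method has both properties along one run, and we characterize the rates that are attainable. An almost surely convergent method can have expected gap $O(\rho_k/\sqrt T)$ at the times $T=2^k$ if and only if $\sum_k\exp(-K\rho_k^2)<\infty$ for some $K$. In particular, the optimal rate is $\sqrt{\log\log T/T}$. We attain it with an uncoupled single-loop method whose actual play converges to the equilibrium of maximum entropy. For a fixed number of players with $n\times n$ actions, each player has regret $O(\sqrt{T(\log n+\log\log T)})$, even against adversarial opponents. Only monotonicity and a second moment bound are assumed. Finally, for every nonincreasing, nonsummable stepsize sequence, we construct a $4\times4$ problem on which averaged matrix mirror descent diverges with probability one.

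## 1 Introduction

This paper concerns systems of $N$ agents in which agent $i$ controls a matrix in
$$\mathcal X_i\triangleq\{X_i\in\mathbb S_{n_i}: X_i\succeq0,\ \operatorname{tr}X_i=1\}.$$
Let $F=(F_1,\dots,F_N)$ be a monotone mapping on $\mathcal X\triangleq\prod_i\mathcal X_i$, available only through unbiased samples. The Cartesian stochastic variational inequality (CSVI) asks for $X^*\in\mathcal X$ such that
$$\langle F(X^*),X-X^*\rangle\ge0\quad\text{for all }X\in\mathcal X. \tag{1}$$
Progress is measured by the gap function
$$G(X)\triangleq\sup_{Z\in\mathcal X}\langle F(Z),X-Z\rangle. \tag{2}$$
One wants the gap to decrease quickly, and one wants the agents to settle on a solution. These are different requirements. A merely monotone problem can have a continuum of solutions, and a sequence with vanishing gap can wander along it forever.

The first requirement is well understood. Averaged mirror methods have expected gap $O(1/\sqrt T)$ (Juditsky et al. 2011). Majlesinasab et al. (2019) proved this rate for Problem (1), with logarithmic dependence on the matrix sizes, for their averaging matrix stochastic mirror descent (A-M-SMD) method. Their abstract also announces almost sure convergence to a solution, but their analysis bounds only the expected gap.

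The second requirement has been approached in three ways. In Euclidean geometry, weighted averages converge to a point (Bruck 1977, Bianchi 2016). On matrix spaces, exponential learning converges under a strict stability condition (Mertikopoulos et al. 2017), which excludes many zero-sum games. Lastly, the Euclidean iterates themselves can be made to converge by regularization (Koshal et al. 2013, Yousefian et al. 2017) or, in unconstrained Lipschitz games, by extrapolation (Hsieh et al. 2022). Matrix spaces pose an additional difficulty, since the classical argument for convergence of Bregman iterates requires a polyhedral domain (Pauwels 2023). For recent work with exact oracles, see Chen et al. (2026) and Su et al. (2026).

With persistent noise, the stochastic analyses above use square-summable stepsizes $\eta_t$. Write the usual gap bound $1/\sum_{t\le T}\eta_t$ as $\rho_k/\sqrt T$ at $T=2^k$. Hardy's inequality then forces $\sum_k\rho_k^{-2}<\infty$, so the loss is more than a factor $\sqrt{\log T}$.

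The closest negative result is due to Muthukumar et al. (2020). They show that mean-based, monotonic learners with optimal regret cannot converge almost surely in $2\times2$ competitive games. To our knowledge, the best rate compatible with convergence has not been determined, even for stochastic convex minimization on vector spaces.

Our main result, Corollary 1, determines it. *Let $\rho_k\ge1$. A method that converges almost surely on every monotone problem can have worst-case expected gap $O(\rho_k/\sqrt T)$ at the times $T=2^k$ if and only if*
$$\sum_k\exp(-K\rho_k^2)<\infty\quad\text{for some }K>0. \tag{3}$$
The necessity of (3) holds for all methods, including centralized ones, and already for linear objectives. Its sufficiency is proved with an uncoupled no-regret method whose actual play converges. We also show that A-M-SMD can diverge under every nonincreasing, nonsummable stepsize rule. Thus the Euclidean ergodic theorem does not extend to the quantum entropy. Table 1 compares the results.

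**Table 1: Guarantees for stochastic monotone problems**

| Reference | Mapping | Space | Converges a.s. | Gap or average regret |
|---|---|---|---|---|
| Juditsky et al. (2011) | monotone | normed | – | $O(1/\sqrt T)$ |
| Koshal et al. (2013) | monotone, Lipschitz | Euclidean | play | – |
| Bianchi (2016) | monotone | Hilbert | average | – |
| Mertikopoulos et al. (2017) | strictly stable | matrix | play | – |
| Majlesinasab et al. (2019) | monotone, continuous | matrix | no (Theorem 5) | $O(1/\sqrt T)$ |
| Hsieh et al. (2022) | stable, Lipschitz | unconstrained | play | $\tilde O(1/\sqrt T)$ |
| **This paper** | monotone | matrix or Euclidean | play | $O(\sqrt{\log\log T/T})$, optimal |

**Remark 1.** Optimality refers to a fixed number of players. We do not optimize the constants or the dependence on $N$, and we claim no rate for the distance to the limit.

Section 2 describes the source problems, and Section 3 collects the tools. Section 4 gives a simple convergent method with a slightly suboptimal rate. Section 5 builds the optimal method on it and proves the lower bound. Section 6 treats A-M-SMD, and Section 7 concludes.

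**Notation.** $\mathbb S_n$ is the space of symmetric $n\times n$ matrices, with $\langle A,B\rangle=\operatorname{tr}(AB)$. On $\mathcal X$, inner products are summed over the blocks. The spectral norm is $\|\cdot\|_2$ and its dual, the trace norm, is $\|\cdot\|_{\rm tr}$. We put $n\triangleq\max_in_i$, assume $n\ge2$, and write $L\triangleq\log(2n)>1$.

## 2 Motivation and Source Problems

**(a) Cooperative problems.** Suppose $m$ agents minimize the average $f$ of Lipschitz convex functions $f_1,\dots,f_m$ of one common matrix. A subgradient of a uniformly chosen $f_j$ is an unbiased sample of a monotone mapping with $N=1$. The zeros of $G$ are the minimizers of $f$. The mapping may be discontinuous, as it is for sparsity penalties, so we do not assume continuity.

**(b) Non-cooperative games.** Suppose player $i$ has a differentiable cost that is convex in $X_i$, and let $F_i$ be its partial gradient. Then (1) describes the Nash equilibria. Convex–concave zero-sum games are monotone.

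So is the throughput game of a multiple-access MIMO channel, where $F=-\nabla\log\det(I+\sum_jH_jX_jH_j^\dagger)$. This mapping depends on $X$ only through the received covariance, so equilibria need not be unique. Here it matters that the transmitted covariances settle, and not just their averages.

## 3 Preliminaries

In round $t=1,2,\dots$ the agents play $X_t\in\mathcal X$, and agent $i$ receives $\Phi_{i,t}\triangleq\Phi_i(X_t,\xi_t)\in\mathbb S_{n_i}$.

**Assumption 1.** The $\xi_t$ are i.i.d. and $\Phi$ is measurable. For all $X,Z\in\mathcal X$ and all $i$:

- (a) $\mathbb E\,\Phi(X,\xi)=F(X)$;
- (b) $\langle F(X)-F(Z),X-Z\rangle\ge0$;
- (c) $\mathbb E\|\Phi_i(X,\xi)\|_2^2\le1$.

The constant in (c) is a normalization. A *method* chooses each play, and an output $\hat X_t\in\mathcal X$ after each round, as measurable functions of the responses so far and an independent random seed. It is *uncoupled* if each agent uses only its own responses.

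Since $F$ is bounded, $G$ is convex, continuous and nonnegative. Its zeros are the *weak solutions*, which coincide with the solutions of (1) when $F$ is continuous. They form a compact convex set $\mathcal X^*$. This set is nonempty, as the proof of Theorem 1 also shows.

Define
$$\omega_i(X_i)\triangleq\operatorname{tr}(X_i\log X_i)+\log n_i\in[0,L],\qquad \omega(X)\triangleq\sum_i\omega_i(X_i).$$
Let $X^\circ$ be the unique minimizer of $\omega$ on $\mathcal X^*$, that is, the solution of maximum entropy. As a weak solution, it satisfies
$$\langle F(X),X-X^\circ\rangle\ge0\quad\text{for all }X\in\mathcal X. \tag{4}$$

The first lemma records the strong convexity of the quantum entropy and its dual form.

**Lemma 1** (Yu 2013, Kakade et al. 2009). *The conjugate of $\omega_i$ on $\mathcal X_i$ is $\omega_i^*(Y)=\log(\operatorname{tr}e^Y/n_i)$, and $\nabla\omega_i^*(Y)=e^Y/\operatorname{tr}e^Y$. For $Y,H\in\mathbb S_{n_i}$ and $Z\in\mathcal X_i$,*
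$$\omega_i^*(Y+H)\le\omega_i^*(Y)+\langle\nabla\omega_i^*(Y),H\rangle+\tfrac12\|H\|_2^2,$$
$$\omega_i^*(Y)\ge\langle Y,Z\rangle-\omega_i(Z)+\tfrac12\|Z-\nabla\omega_i^*(Y)\|_{\rm tr}^2.$$

To search a trace-norm ball, we use the matrix form of the two-sided exponentiated gradient map of Kivinen and Warmuth (1997). For $Y\in\mathbb S_{n_i}$, let
$$\psi(Y)\triangleq\log\frac{\operatorname{tr}\cosh Y}{n_i},\qquad\text{so that}\qquad\nabla\psi(Y)=\frac{\sinh Y}{\operatorname{tr}\cosh Y}.$$
The next three lemmas are proved in the Appendix.

**Lemma 2.** *The function $\psi$ is even and nonnegative, and vanishes only at $0$. Moreover, $\|\nabla\psi(Y)\|_{\rm tr}\le1$ and*
$$\psi(Y)\ge\|Y\|_2-L,\qquad\psi(Y+H)\le\psi(Y)+\langle\nabla\psi(Y),H\rangle+\tfrac12\|H\|_2^2.$$

Feasibility can be restored in closed form. For $W\in\mathbb S_{n_i}$, let $W_+$ be its positive part and $p=\operatorname{tr}W_+$. Define
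$$(\Pi(W),E(W))\triangleq\begin{cases}(W_+/p,\ \operatorname{sign}W)&\text{if }p\ge1,\\ (W_++(1-p)I/n_i,\ -I)&\text{if }p<1.\end{cases}$$

**Lemma 3.** *We have $\Pi(W)\in\mathcal X_i$ and $\|E(W)\|_2\le1$. For all $Z\in\mathcal X_i$,*
$$\|W-\Pi(W)\|_{\rm tr}\le\langle E(W),W-Z\rangle,\qquad\|\Pi(W)-Z\|_{\rm tr}\le2\|W-Z\|_{\rm tr}.$$

The regret of agent $i$ on an interval $J$ of rounds is
$$\operatorname{Reg}_i(J)\triangleq\max_{Z\in\mathcal X_i}\sum_{t\in J}\langle\Phi_{i,t},X_{i,t}-Z\rangle.$$
We write $\bar X_J$ for the average play on $J$, and $\bar X_T$ when $J=[1,T]$.

**Lemma 4.** *Under Assumption 1, for every method and every deterministic interval $J$,*
$$\mathbb E\,G(\bar X_J)\le\frac1{|J|}\sum_i\mathbb E\operatorname{Reg}_i(J)+3N\sqrt{L/|J|}.$$

## 4 Selecting a Solution by Dual Averaging

Algorithm 1 is the dual averaging method of Nesterov (2009) with the quantum entropy. It differs from A-M-SMD in that all past responses are rescaled in each round.

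> **Algorithm 1: Matrix dual averaging, agent $i$**
>
> **Initialization:** $S_{i,0}=0$.
>
> **General step:** for $t=1,2,\dots$, play $X_{i,t}=\nabla\omega_i^*(-S_{i,t-1}/\beta_t)$ and set $S_{i,t}=S_{i,t-1}+\Phi_{i,t}$.

**Assumption 2.** We have $\beta_0=0$ and $\sum_{t\ge1}\beta_t^{-2}<\infty$. The increments $w_t\triangleq\beta_t-\beta_{t-1}$ are positive, nonincreasing, and tend to zero.

Examples are $\beta_t=t^{2/3}$ and $\beta_t=\sqrt t\,(3+\log t)$. The growth of $\beta_t$ acts as a vanishing regularization. The next theorem is a stochastic, non-Euclidean counterpart of the result of Cominetti et al. (2008) on Tikhonov-regularized flows.

**Theorem 1.** *Under Assumptions 1 and 2, Algorithm 1 satisfies $X_t\to X^\circ$ almost surely, and $\mathbb E\,G(\bar X_T)=O(\beta_T/T)$.*

*Proof.* Let $q_t=\sum_i\|\Phi_{i,t}\|_2^2$ and $V_t(Y)=\max_{X\in\mathcal X}\{\langle Y,X\rangle-\beta_t\omega(X)\}$. The maximum defining $V_t(-S_{t-1})$ is attained at $X_t$. This fact and Lemma 1 give
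$$V_t(-S_{t-1})\le V_{t-1}(-S_{t-1})-w_t\omega(X_t),\qquad V_t(-S_t)\le V_t(-S_{t-1})-\langle\Phi_t,X_t\rangle+\frac{q_t}{2\beta_t}.$$
Chain these inequalities from $V_0(0)=0$ to $V_T(-S_{T-1})$, and bound the latter from below by Lemma 1. Put $\tilde X_T=\beta_T^{-1}\sum_{t\le T}w_tX_t$. By convexity of $\omega$, we obtain for all $Z\in\mathcal X$
$$\frac{\beta_T}2\sum_i\|X_{i,T}-Z_i\|_{\rm tr}^2+\sum_{t<T}\langle\Phi_t,X_t-Z\rangle\le\beta_T\big(\omega(Z)-\omega(\tilde X_T)\big)+\sum_{t<T}\frac{q_t}{2\beta_t}. \tag{5}$$
Assumption 2 gives $\sum_{t\le T}1/\beta_t=O(\beta_T)$ and $\sqrt T=O(\beta_T)$. The rate therefore follows from (5) and Lemma 4.

Let $\zeta_t=\Phi_t-F(X_t)$. The series $\sum\zeta_t/\beta_t$ and $\sum\langle\zeta_t,X_t\rangle/\beta_t$ are $L^2$-bounded martingales, and $\sum q_t/\beta_t^2$ has finite mean. All three converge almost surely. By Kronecker's lemma, almost surely and uniformly in $Z$,
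$$\frac{\beta_T}2\sum_i\|X_{i,T}-Z_i\|_{\rm tr}^2+\sum_{t<T}\langle F(X_t),X_t-Z\rangle\le\beta_T\big(\omega(Z)-\omega(\tilde X_T)+o(1)\big). \tag{6}$$
By monotonicity, $G(\bar X_{T-1})=O(\beta_T/T)\to0$. In particular, $\mathcal X^*\neq\emptyset$.

Summation by parts gives
$$\tilde X_T=\sum_{t<T}\frac{t(w_t-w_{t+1})}{\beta_T}\,\bar X_t+\frac{Tw_T}{\beta_T}\,\bar X_T.$$
This is a convex combination in which the weight of each fixed $\bar X_t$ tends to zero. Since $G$ is convex, $G(\tilde X_T)\to0$. Thus all cluster points of $\tilde X_T$ lie in $\mathcal X^*$, and $\liminf_T\omega(\tilde X_T)\ge\omega(X^\circ)$.

Take $Z=X^\circ$ in (6), discard the second sum by (4), and divide by $\beta_T$. This shows that $X_T\to X^\circ$. ∎

## 5 Stochastic Non-cooperative Nash Games

We now present the optimal method. Epoch $k\ge0$ consists of the rounds $2^k\le t<2^{k+1}$. One round in each epoch advances Algorithm 1, whose iterate serves as an anchor.

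In the remaining rounds, each agent learns with a large stepsize inside a small ball around its anchor. We call this the *near mode*. If the ball proves inadequate, the agent raises a private *alarm*. It then finishes the epoch in *far mode*, on the whole feasible set and with a small stepsize.

Far mode stays close to the anchor only with high probability, which is not enough if it is used in every epoch. We therefore double the radius after an alarm and halve it only in rare, predetermined epochs. This makes alarms rare while still forcing the radius to zero.

**Assumption 3.** The numbers $\ell_k\ge L$ satisfy $\sum_ke^{-\ell_k}<\infty$, and $\ell_k\le2^k$ for all large $k$. The infinite set $\mathcal K=\{k_1<k_2<\cdots\}$ is such that $\ell_k\ge j^3$ whenever $k\ge k_j$.

Such a set exists because $\ell_k\to\infty$. We put
$$b_k\triangleq\sqrt{2^k\ell_k},\qquad\tau_k\triangleq\sqrt{2^k/\ell_k},\qquad\text{so that}\qquad\tau_k\ell_k=2^k/\tau_k=b_k.$$

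> **Algorithm 2: Anchored matrix mirror descent, agent $i$**
>
> **Initialization:** $\delta_{i,0}=1$. Start a private copy of Algorithm 1 with $\beta_t=t^{2/3}$.
>
> **General step:** for $k=0,1,\dots$:
>
> (a) In round $2^k$, play the next iterate $P_{i,k}$ of the copy, and pass the response to the copy.
>
> (b) Set $S=0$ and enter near mode: $(\delta,\eta,\tau)=(\delta_{i,k},\,1/\tau_k,\,\tau_k)$.
>
> (c) In each remaining round $t$ of the epoch, set $W=P_{i,k}+\delta\nabla\psi(-\eta S)$ and play $X_{i,t}=\Pi(W)$. Then update
> $$\hat\Phi_{i,t}=\min\{1,\tau/\|\Phi_{i,t}\|_2\}\,\Phi_{i,t},\qquad S\leftarrow S+\hat\Phi_{i,t}+\|\hat\Phi_{i,t}\|_2\,E(W).$$
> If the mode is near and $\|S\|_2>20Nb_k$, raise an alarm, reset $S=0$, and enter far mode: $(\delta,\eta,\tau)=(2,\,L/b_k,\,\infty)$.
>
> (d) Let $\delta_{i,k+1}=\min\{1,2\delta_{i,k}\}$ if the agent raised an alarm, and $\delta_{i,k+1}=\delta_{i,k}$ otherwise. If $k\in\mathcal K$, then halve $\delta_{i,k+1}$.

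The method is uncoupled, and every step is given in closed form by eigendecompositions. The correction involving $E(W)$ is the constraint reduction of Cutkosky and Orabona (2018). Switching to a safe learner after a failed test is a familiar device (cf. Daskalakis et al. 2011).

### 5.1 Convergence and Rate Analysis

We begin with an inequality valid in both modes.

**Lemma 5.** *Consider the rounds $s$ played by agent $i$ from the start of a mode in epoch $k$ up to some round of that mode. Let $S$ be the sum accumulated in these rounds. For all $Z\in\mathcal X_i$,*
$$\sum_s\langle\hat\Phi_{i,s},X_{i,s}-Z\rangle\le\|S\|_2\|P_{i,k}-Z\|_{\rm tr}-\frac\delta\eta\,\psi(\eta S)+2\delta\eta\sum_s\|\hat\Phi_{i,s}\|_2^2. \tag{7}$$
*In near mode, $\|S\|_2\le(20N+2)b_k$.*

*Proof.* Let $g_s$ be the increment of $S$ in round $s$, and write $W_s=P_{i,k}+\delta U_s$. By Lemma 3, $\|g_s\|_2\le2\|\hat\Phi_{i,s}\|_2$ and
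$$\langle\hat\Phi_{i,s},X_{i,s}-Z\rangle\le\langle\hat\Phi_{i,s},W_s-Z\rangle+\|\hat\Phi_{i,s}\|_2\|W_s-X_{i,s}\|_{\rm tr}\le\langle g_s,W_s-Z\rangle.$$
The right-hand sides sum to $\langle S,P_{i,k}-Z\rangle+\delta\sum_s\langle g_s,U_s\rangle$. Repeated use of Lemma 2 gives
$$\psi(\eta S)=\psi(-\eta S)\le-\eta\sum_s\langle g_s,U_s\rangle+\frac{\eta^2}2\sum_s\|g_s\|_2^2,$$
and (7) follows. In near mode, $\|S\|_2\le20Nb_k$ before each update, and an update has norm at most $2\tau_k\le2b_k$. ∎

In Lemmas 6 and 7, Assumptions 1 and 3 hold and all agents use Algorithm 2. Define
$$d_k\triangleq\max_i\|P_{i,k}-X_i^\circ\|_{\rm tr},\qquad\Delta_k\triangleq\max_i\delta_{i,k}\le1.$$
The rounds $2^k$ form a run of Algorithm 1, so $d_k\to0$ almost surely by Theorem 1.

For a round $t$ of epoch $k$, let $S_i^{\rm n}(t)$ and $S_i^{\rm f}(t)$ be the sums accumulated in the two modes by the end of round $t$. Thus $S_i^{\rm n}$ is frozen at the alarm, and $S_i^{\rm f}$ is zero until then.

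Likewise, let $R_i^{\rm n}(t)$ and $R_i^{\rm f}(t)$ be the sums of $\langle F_i(X_s),X_{i,s}-X_i^\circ\rangle$ over the near and far rounds $s\in(2^k,t]$. By (4),
$$\sum_i\big(R_i^{\rm n}(t)+R_i^{\rm f}(t)\big)\ge0. \tag{8}$$
All $o(\cdot)$ terms below refer to $k\to\infty$, hold almost surely, and are uniform in $i$ and $t$.

The next lemma shows that the noise in near mode is proportional to the radius.

**Lemma 6.** *Almost surely, for all large $k$, all $i$, and all $t$ in epoch $k$,*
$$R_i^{\rm n}(t)\le-\delta_{i,k}\|S_i^{\rm n}(t)\|_2+19\Delta_kb_k+o(b_k). \tag{9}$$

*Proof.* Take $k$ so large that $\tau\triangleq\tau_k\ge1$. Put $a=2\delta_{i,k}+d_k$, which is determined at the start of the epoch. By Lemmas 2 and 3, $\|X_{i,s}-X_i^\circ\|_{\rm tr}\le a$ in near mode. Define
$$e_s=\langle F_i(X_s)-\hat\Phi_{i,s},X_{i,s}-X_i^\circ\rangle+2\delta_{i,k}\|\hat\Phi_{i,s}\|_2^2/\tau$$
in near rounds, and $e_s=0$ afterwards.

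Let $\mathbb E_s$ denote expectation given the history before round $s$. Clipping satisfies $\|\Phi_{i,s}-\hat\Phi_{i,s}\|_2\le\|\Phi_{i,s}\|_2^2/\tau$. Also, $|e_s|\le a(1+2\|\hat\Phi_{i,s}\|_2)$. Therefore
$$\mathbb E_se_s\le2a/\tau,\qquad|e_s|\le3a\tau,\qquad\mathbb E_se_s^2\le9a^2.$$
Since $e^u\le1+u+u^2$ for $|u|\le1$, we get $\mathbb E_s\exp(e_s/(3a\tau))\le\exp(2/\tau^2)$.

The epoch has $2^k=\tau^2\ell_k$ rounds. The maximal inequality for nonnegative supermartingales gives
$$\mathbb P\Big(\max_t\sum_{s\le t}e_s\ge9ab_k\Big)=\mathbb P\Big(\max_t\sum_{s\le t}\frac{e_s}{3a\tau}\ge3\ell_k\Big)\le e^{-\ell_k}.$$
By the Borel–Cantelli lemma, this event occurs for only finitely many $k$.

For the other $k$, apply (7) with $Z=X_i^\circ$, and use $\tau\psi(S/\tau)\ge\|S\|_2-\tau L\ge\|S\|_2-b_k$. This yields
$$R_i^{\rm n}(t)\le(d_k-\delta_{i,k})\|S_i^{\rm n}(t)\|_2+\delta_{i,k}b_k+9(2\delta_{i,k}+d_k)b_k.$$
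The terms containing $d_k$ are $o(b_k)$, because $\|S_i^{\rm n}(t)\|_2\le(20N+2)b_k$. ∎

Next, we show that alarms are so rare that the noise in far mode is negligible.

**Lemma 7.** *Let $\mathcal A$ be the set of epochs in which some agent raises an alarm. Almost surely, $\sum_{k\in\mathcal A}\ell_k^{-1/2}<\infty$. Moreover, with $Y_i(t)\triangleq LS_i^{\rm f}(t)/b_k$, for all large $k$,*
$$R_i^{\rm f}(t)\le-\frac{b_k}L\,\psi(Y_i(t))+o(b_k). \tag{10}$$

*Proof.* Let $k\in\mathcal A$ be large. Suppose the first alarm of the epoch occurs in round $t$ and is raised by agent $i$. No far round has yet been played, so (8) and (9) give
$$20Nb_k\,\delta_{i,k}\le19Nb_k+o(b_k).$$
Hence $\delta_{i,k}<1$. All radii are powers of $1/2$, so step (d) really doubles this radius.

Consider the nonnegative quantity $\sum_i\log_2(1/\delta_{i,k})$. Doubling lowers it by at least one in every large epoch of $\mathcal A$. It rises only through halving, by $N$ in each epoch of $\mathcal K$. Thus there is an almost surely finite $A$ with
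$$|\mathcal A\cap[0,k]|\le N|\mathcal K\cap[0,k]|+A\quad\text{for all }k.$$
If $k$ is the $m$th element of $\mathcal A$ and $m>A$, Assumption 3 gives $\ell_k\ge((m-A)/N)^3$. This proves the first claim.

Now fix $i$ and let $\eta=L/b_k$. Let $b_kM_k$ be the largest partial sum, the empty sum included, of
$$e_s'=\langle F_i(X_s)-\Phi_{i,s},X_{i,s}-X_i^\circ\rangle+4\eta\|\Phi_{i,s}\|_2^2$$
over the far rounds of agent $i$ in epoch $k$. Let $\mathcal G_k$ be the history up to the alarm of this agent, or up to the end of the epoch if it raises none.

The first term of $e_s'$ is a martingale difference with conditional variance at most $4$. By Doob's inequality,
$$\mathbb E[M_k\mid\mathcal G_k]\le\mathbf 1\{i\text{ raises an alarm in epoch }k\}\Big(\frac4{\sqrt{\ell_k}}+\frac{4L}{\ell_k}\Big).$$
By the first claim, these conditional means are almost surely summable.

The variables $M_k$ are nonnegative and $\mathcal G_{k+1}$-measurable. For any constant $c$, their sum, stopped just before the conditional means add up to more than $c$, has expectation at most $c$. Hence $\sum_kM_k<\infty$ almost surely, and $M_k\to0$.

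Finally, (7) gives
$$R_i^{\rm f}(t)\le\frac{b_k}L\Big(d_k\|Y_i(t)\|_2-2\psi(Y_i(t))\Big)+b_kM_k.$$
Since $\|Y\|_2\le\psi(Y)+L$ and $d_k\to0$, this implies (10). ∎

**Theorem 2** (asymptotic convergence). *Let Assumptions 1 and 3 hold, and let every agent use Algorithm 2. Then $X_t\to X^\circ$ almost surely.*

*Proof.* Combining (8), (9) and (10), we have for all $t$ in epoch $k$
$$\sum_i\left(\delta_{i,k}\frac{\|S_i^{\rm n}(t)\|_2}{b_k}+\frac{\psi(Y_i(t))}L\right)\le19N\Delta_k+o(1). \tag{11}$$
In particular, every agent that raises an alarm in epoch $k$ has $\delta_{i,k}\le\frac{19}{20}\Delta_k+o(1)$.

Fix a power $\varepsilon$ of $1/2$, and let $k$ be large. There are two cases.

- If $\Delta_k\ge\varepsilon$, every such agent has $\delta_{i,k}<\Delta_k$, and hence $\delta_{i,k}\le\Delta_k/2$. Thus $\Delta_{k+1}\le\Delta_k$, and $\Delta_{k+1}\le\Delta_k/2$ when $k\in\mathcal K$.
- If $\Delta_k<\varepsilon$, then $\Delta_{k+1}\le2\Delta_k\le\varepsilon$.

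Since $\mathcal K$ is infinite, $\Delta_k\le\varepsilon$ for all large $k$. Therefore $\Delta_k\to0$.

Now (11) gives $\max_{i,t}\psi(Y_i(t))\to0$. The function $\psi$ is continuous and coercive, and vanishes only at $0$. Hence $Y_i(t)\to0$ and $\nabla\psi(-Y_i(t))\to0$ uniformly.

By Lemma 3, $\|X_{i,t}-P_{i,k}\|_{\rm tr}$ is at most $2\Delta_k$ in near mode and at most $4\|\nabla\psi(-Y_i(t-1))\|_{\rm tr}$ in far mode. Both bounds tend to zero, and $P_{i,k}\to X_i^\circ$. ∎

Next, we derive the rate. Its first part does not depend on how the other agents behave.

**Theorem 3** (rate of convergence). *Take $\ell_k=L+2\log(k+1)$, and put $\ell(T)=\log(2n)+2\log(1+\log_2T)$.*

*(a) Suppose agent $i$ uses Algorithm 2 and receives arbitrary responses with $\mathbb E\|\Phi_{i,t}\|_2^2\le1$. Then for all $T\ge1$,*
$$\mathbb E\operatorname{Reg}_i([1,T])\le196\,N\sqrt{T\,\ell(T)}.$$

*(b) Suppose Assumption 1 holds and all agents use Algorithm 2. Then for all $T\ge1$,*
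$$\mathbb E\,G(\bar X_T)\le200\,N^2\sqrt{\ell(T)/T}.$$

*Proof.* First let $\ell_k\ge L$ be arbitrary, and let $J$ be an initial segment of epoch $k$. We use (7) and the fact that $\mathcal X_i$ has diameter at most $2$. The expected regret on $J$ has four contributions.

- The anchor round contributes at most $2\le2b_k$.
- Clipping contributes at most $2\cdot2^k/\tau_k=2b_k$.
- Near mode contributes at most $2(20N+2)b_k+2\cdot2^k/\tau_k=(40N+6)b_k$.
- In far mode, Lemma 2 bounds the first two terms of (7) by $2L/\eta=2b_k$. The last term has mean at most $4L2^k/b_k\le4b_k$.

Adding them gives
$$\mathbb E\operatorname{Reg}_i(J)\le(40N+16)b_k\le56Nb_k. \tag{12}$$
For the stated choice of $\ell_k$, we have $\sum_{k\le\log_2T}b_k\le3.5\sqrt{T\ell(T)}$. This proves (a), and (b) follows from Lemma 4. ∎

**Remark 2.** The proofs of Theorems 1–3 use the geometry only through Lemmas 1–3 and the bounds $\|X_i\|_{\rm tr}\le1$, $0\le\omega_i\le L$ and $L\ge1$. They therefore apply verbatim to Hermitian matrices.

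They also apply to compact convex subsets of a Euclidean unit ball. There one takes $\omega_i=\frac12\|\cdot\|^2$, $\psi=\sqrt{1+\|\cdot\|^2}-1$ and $L=1$. The map $\Pi$ is the projection, and $E(W)$ is the unit vector along $W-\Pi(W)$, or zero if $W$ is feasible. The limit is then the solution of least norm.

### 5.2 Optimality

The lower bound needs only linear objectives. Assume $n_1\ge2$, and let $A=\operatorname{diag}(1,-1,0,\dots,0)$. For $\theta\in[-1,1]$, let $\xi\in\{-1,1\}$ have mean $\theta$. Set $\Phi_1(X,\xi)=\xi A$ and $\Phi_i=0$ for $i>1$. Then Assumption 1 holds, and
$$G(X)=\theta\langle A,X_1\rangle+|\theta|.$$
We write $\mathbb P_\theta$ for the law of a run on this problem.

The proof extracts a one-sided sequential test from a convergent method. The iterated logarithm cost of such tests was discovered by Farrell (1964). We give a direct argument that yields the series condition.

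**Theorem 4.** *Consider any method whose outputs converge $\mathbb P_0$-almost surely. Let $r(T)=\sup_\theta\mathbb E_\theta G(\hat X_T)$. If $\rho_k\ge1$ and $r(2^k)\le\rho_k2^{-k/2}$ for all large $k$, then*
$$\sum_k\exp(-577\rho_k^2)<\infty.$$
*In particular, $\limsup_Tr(T)\sqrt{T/\log\log T}\ge1/25$.*

*Proof.* Let $x_t=\langle A,\hat X_{1,t}\rangle$. We may assume $\mathbb P_0(\lim x_t\ge0)\ge1/2$. The other case is symmetric, with negative $\theta$. For a sufficiently large $s$, the stopping time
$$\sigma=\inf\{t\ge s:x_t\le-1/2\}$$
satisfies $\mathbb P_0(\sigma=\infty)\ge1/3$.

Take a large $k$ with $2^k\ge s$, and put $\theta=24\rho_k2^{-k/2}$. The indices with $\theta>1$ contribute at most $\sum_ke^{-2^k}$ to the series, so we consider only those with $\theta\le1$.

If $\sigma>2^k$, then $G(\hat X_{2^k})>\theta/2$. By Markov's inequality,
$$\mathbb P_\theta(\sigma>2^k)\le1/12.$$

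The likelihood ratio of $m$ samples has second moment $(1+\theta^2)^m\le e^{m\theta^2}$ under $\mathbb P_0$. Let $B$ be an event determined by the seed and the first $m$ samples. By the Cauchy–Schwarz inequality,
$$|\mathbb P_\theta(B)-\mathbb P_0(B)|\le\sqrt{e^{m\theta^2}-1},\qquad\mathbb P_\theta(B)^2\le e^{m\theta^2}\,\mathbb P_0(B). \tag{13}$$
With $m_k=\lfloor1/(288\theta^2)\rfloor$, the first inequality gives $\mathbb P_\theta(\sigma\le m_k)\le2/3+1/12$.

Hence the event $B_k=\{m_k<\sigma\le2^k\}$ has $\mathbb P_\theta(B_k)\ge1/6$. The second inequality of (13), with $m=2^k$, now gives
$$\mathbb P_0(B_k)\ge\tfrac1{36}\exp(-576\rho_k^2).$$

On $B_k$ we have $\sigma>2^k/(c\rho_k^2)$, where $c=288\cdot576$. Consequently, on every sample path,
$$\sum_k\rho_k^{-2}\,\mathbf 1_{B_k}\le c\sum_{k:\,2^k\ge\sigma}\sigma2^{-k}\le2c.$$
Take expectations under $\mathbb P_0$ and use $\rho_k^{-2}\ge e^{-\rho_k^2}$. This proves that the series converges.

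If the upper limit were less than $1/25$, we could take $\rho_k^2=(\log k)/625$ for all large $k$. The series would then diverge. ∎

**Corollary 1** (attainable rates). *Fix $N$ and $n_1,\dots,n_N$, and let $\rho_k\ge1$. The following are equivalent.*

*(i) Some method has outputs that converge almost surely on every problem satisfying Assumption 1, and its worst-case expected gap after $2^k$ rounds is $O(\rho_k2^{-k/2})$.*

*(ii) Condition (3) holds.*

*When (3) holds, the method can be chosen uncoupled, with both its plays and its outputs converging to $X^\circ$.*

*Proof.* Theorem 4, applied to a constant multiple of $\rho_k$, shows that (i) implies (ii).

Conversely, take $\ell_k=L+\min\{K\rho_{k+1}^2,k\}$, which satisfies Assumption 3. Run Algorithm 2 and output the average play of the last completed epoch. By (12) and Lemma 4, the expected gap after $2^{k+1}$ rounds is at most
$$59N^2\sqrt{\ell_k/2^k}=O\big(\rho_{k+1}2^{-(k+1)/2}\big).$$
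Convergence follows from Theorem 2. ∎

**Remark 3.** Convergent play has convergent averages. By Lemma 4 and Theorem 4, no learning rule with expected regret $o(\sqrt{T\log\log T})$ has almost surely convergent play in all monotone games. The term $\log n$ in the regret is already necessary for diagonal matrices (Cesa-Bianchi and Lugosi 2006, Section 3.7). Thus neither term of $\ell(T)$ can be removed from Theorem 3(a).

## 6 Divergence of Averaged Mirror Descent

Theorem 4 leaves open whether A-M-SMD converges with more conservative stepsizes. For $N=1$, that method starts from a multiple $Y_0$ of the identity and computes
$$X_t=\frac{e^{Y_t}}{\operatorname{tr}e^{Y_t}},\qquad Y_{t+1}=Y_t-\eta_t\Phi(X_t,\xi_t),\qquad\hat X_T=\frac{\sum_{t\le T}\eta_tX_t}{\sum_{t\le T}\eta_t}.$$
The following example consists of two oscillators whose frequencies depend on their amplitudes. The amplitudes approach a common limit so slowly that the phase difference keeps drifting.

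**Theorem 5.** *Let $\eta_t>0$ be any nonincreasing sequence with $\sum_t\eta_t=\infty$. For $N=1$ and $n=4$, there are a continuous monotone mapping with a positive definite solution and a bounded unbiased oracle such that $\hat X_T$ diverges with probability one. Moreover, the $X_t$ stay in a compact set of positive definite matrices.*

*Proof.* Scaling the oracle is equivalent to scaling the stepsizes, and it leaves the averaging weights unchanged. We may therefore assume that $\eta_0$ is as small as we wish.

*The mapping.* For $y=u+\mathrm iv\in\mathbb C$, let $Q(y)=\begin{pmatrix}u&v\\v&-u\end{pmatrix}$. Define a real-linear map $\mathcal Q:\mathbb C^2\to\mathbb S_4$ by
$$\mathcal Q(y_1,y_2)=Q(y_1)\otimes I+I\otimes Q(y_2).$$
If $Y$ equals $\mathcal Q(y_1,y_2)$ up to a multiple of the identity, then
$$X=\frac{e^Y}{\operatorname{tr}e^Y}=\frac{(I+Q(x_1))\otimes(I+Q(x_2))}4,\qquad x_j=\frac{\tanh|y_j|}{|y_j|}\,y_j, \tag{14}$$
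and the adjoint satisfies $\mathcal Q^*X=(x_1,x_2)$.

For general $X$, put $(x_1,x_2)=\mathcal Q^*X$ and
$$F(X)=\mathcal Q\big(B_1(x_1),B_2(x_2)\big),\qquad B_j(x)=\mathrm ix+\gamma_j(|x|)\frac x{|x|}.$$
Here each $\gamma_j$ is continuous and nondecreasing, with $\gamma_j(0)=0$. Each $B_j$ is a skew map plus the gradient of a convex function. Hence $F$ is continuous and monotone, and $F(I/4)=0$.

*The choice of $\gamma_j$.* Near $(r,v,\eta)=(\frac12,0,0)$, define the analytic functions
$$\gamma(r,v,\eta)=v+\frac{\eta\tanh^2r}{r-\eta v+\sqrt{(r-\eta v)^2-\eta^2\tanh^2r}},\qquad\alpha(r,v,\eta)=\frac1\eta\arcsin\frac{\eta\tanh r}{r-\eta v}.$$
They satisfy
$$r-\eta\gamma-\mathrm i\eta\tanh r=(r-\eta v)\,e^{-\mathrm i\eta\alpha}. \tag{15}$$
At $(\frac12,0,0)$ we have
$$\partial_v\gamma=1,\qquad\partial_\eta\gamma>0,\qquad\eta^{-1}\partial_r\gamma=\Big(\frac{\tanh^2r}{2r}\Big)'>0,\qquad\partial_r\alpha=\Big(\frac{\tanh r}r\Big)'<0.$$
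The third inequality is equivalent to $\sinh1<2$. Fix a box around this point on which the four signs persist.

Let $\Gamma_t=\Gamma_0+\sum_{s<t}\eta_s$. For $j=1,2$, put
$$r_{j,t}=\frac12+\frac j{\Gamma_t},\qquad v_{j,t}=\frac j{\Gamma_t\Gamma_{t+1}},\qquad\text{so that}\qquad r_{j,t+1}=r_{j,t}-\eta_tv_{j,t}.$$
For large $\Gamma_0$ and small $\eta_0$, all triples $(r_{j,t},v_{j,t},\eta_t)$ lie in the box. Their coordinates are nonincreasing in $t$, and hence so are the positive numbers $\gamma(r_{j,t},v_{j,t},\eta_t)$.

Since $r_{j,t}$ is strictly decreasing, linear interpolation gives an admissible $\gamma_j$ with
$$\gamma_j(\tanh r_{j,t})=\gamma(r_{j,t},v_{j,t},\eta_t)\quad\text{for all }t\ge1.$$

*The trajectory.* With $\xi$ uniform on $\{-1,1\}$, use the oracle
$$\Phi(X,\xi)=F(X)+\frac\xi{\eta_0}\max\{0,1-4|x_1|\}\,\mathcal Q(r_{1,1},r_{2,1}).$$
The first step gives $y_{j,1}=-\xi_0r_{j,1}$. Since $\tanh\frac12>\frac14$, the noise vanishes whenever $|y_1|\ge\frac12$. By induction using (15), for $t\ge1$,
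$$y_{j,t}=-\xi_0\,r_{j,t}\,e^{-\mathrm i\vartheta_{j,t}},\qquad\vartheta_{j,t}=\sum_{1\le s<t}\eta_s\,\alpha(r_{j,s},v_{j,s},\eta_s).$$
Thus $Y_t$ is bounded, which proves the last assertion of the theorem.

Let $\varphi_t=\vartheta_{2,t}-\vartheta_{1,t}$ and $\nu=\partial_r\alpha(\frac12,0,\lim_t\eta_t)\neq0$. By the mean value theorem,
$$\varphi_{t+1}-\varphi_t=(\nu+o(1))\,\eta_t/\Gamma_t.$$
Since $\sum_t\eta_t/\Gamma_t=\infty$, we have $|\varphi_t|\to\infty$ with vanishing increments. So $e^{\mathrm i\varphi_t}$ accumulates on the whole unit circle.

*The averages.* By (14), the product $x_{1,t}\overline{x_{2,t}}$ is a fixed linear function $\lambda(X_t)$ of $X_t$. It equals $(\tanh^2\frac12+o(1))\,e^{\mathrm i\varphi_t}$. Moreover,
$$\Gamma_{t+1}e^{\mathrm i\varphi_{t+1}}-\Gamma_te^{\mathrm i\varphi_t}=(1+\mathrm i\nu+o(1))\,\eta_te^{\mathrm i\varphi_t}.$$
Summing over $t$ yields
$$\lambda(\hat X_T)=\frac{\tanh^2(1/2)}{1+\mathrm i\nu}\,e^{\mathrm i\varphi_{T+1}}+o(1),$$
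which has no limit. ∎

## 7 Concluding Remarks

We have determined which rates are compatible with almost sure convergence in merely monotone stochastic problems. Convergence costs a factor $\sqrt{\log\log T}$, and the exact criterion is the series condition (3). For a fixed number of players, it costs no more to require uncoupled learning, adversarial regret guarantees, and convergence of the actual play to the equilibrium of maximum entropy. The averaging used in A-M-SMD does not ensure convergence, even with square-summable stepsizes.

Algorithm 2 is designed to attain the limit, and its radii shrink very slowly. Algorithm 1 is much simpler and loses only a logarithmic factor. We leave open the optimal dependence on $N$, and whether the optimal rate can be reached when the agents do not know $N$.

## References

Bianchi, P. 2016. Ergodic convergence of a stochastic proximal point algorithm. *SIAM J. Optim.* 26, 2235–2260.

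Bruck, R. E. 1977. On the weak convergence of an ergodic iteration for the solution of variational inequalities for monotone operators in Hilbert space. *J. Math. Anal. Appl.* 61, 159–164.

Cesa-Bianchi, N., G. Lugosi. 2006. *Prediction, Learning, and Games*. Cambridge University Press.

Chen, H., J. Fan, A. M.-C. So. 2026. A unified framework for iterate convergence of Bregman proximal methods. arXiv:2608.05536.

Cominetti, R., J. Peypouquet, S. Sorin. 2008. Strong asymptotic convergence of evolution equations governed by maximal monotone operators with Tikhonov regularization. *J. Differential Equations* 245, 3753–3763.

Cutkosky, A., F. Orabona. 2018. Black-box reductions for parameter-free online learning in Banach spaces. *COLT*.

Daskalakis, C., A. Deckelbaum, A. Kim. 2011. Near-optimal no-regret algorithms for zero-sum games. *SODA*.

Farrell, R. H. 1964. Asymptotic behavior of expected sample size in certain one sided tests. *Ann. Math. Statist.* 35, 36–72.

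Hsieh, Y.-G., K. Antonakopoulos, V. Cevher, P. Mertikopoulos. 2022. No-regret learning in games with noisy feedback: Faster rates and adaptivity via learning rate separation. *NeurIPS*.

Juditsky, A., A. Nemirovski, C. Tauvel. 2011. Solving variational inequalities with stochastic mirror-prox algorithm. *Stochastic Systems* 1, 17–58.

Kakade, S., S. Shalev-Shwartz, A. Tewari. 2009. On the duality of strong convexity and strong smoothness: Learning applications and matrix regularization. Manuscript.

Kivinen, J., M. K. Warmuth. 1997. Exponentiated gradient versus gradient descent for linear predictors. *Inform. and Comput.* 132, 1–63.

Koshal, J., A. Nedić, U. V. Shanbhag. 2013. Regularized iterative stochastic approximation methods for stochastic variational inequality problems. *IEEE Trans. Automat. Control* 58, 594–609.

Majlesinasab, N., F. Yousefian, M. J. Feizollahi. 2019. First-order methods with convergence rates for multi-agent systems on semidefinite matrix spaces. arXiv:1902.05900.

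Mertikopoulos, P., E. V. Belmega, R. Negrel, L. Sanguinetti. 2017. Distributed stochastic optimization via matrix exponential learning. *IEEE Trans. Signal Process.* 65, 2277–2290.

Muthukumar, V., S. Phade, A. Sahai. 2020. On the impossibility of convergence of mixed strategies with no regret learning. arXiv:2012.02125.

Nesterov, Y. 2009. Primal-dual subgradient methods for convex problems. *Math. Program.* 120, 221–259.

Pauwels, E. 2023. On the nature of Bregman functions. arXiv:2302.02689.

Su, Y., E.-V. Vlatakis-Gkaragkounis, P. Xiong. 2026. Average- and last-iterate lower bounds for optimistic matrix mirror-prox in quantum zero-sum games. arXiv:2609.38835.

Yousefian, F., A. Nedić, U. V. Shanbhag. 2017. On smoothing, regularization, and averaging in stochastic approximation methods for stochastic variational inequality problems. *Math. Program.* 165, 391–431.

Yu, Y.-L. 2013. The strong convexity of von Neumann's entropy. Note.

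## Appendix

*Proof of Lemma 2.* The first assertions hold because $\cosh$ is even and $\cosh u\ge1$, with equality only at $u=0$. The gradient bound follows from $|\sinh u|\le\cosh u$. The lower bound follows from $\operatorname{tr}\cosh Y\ge e^{\|Y\|_2}/2$. Finally,
$$\psi(Y)=\log\frac{\operatorname{tr}\exp(\operatorname{diag}(Y,-Y))}{2n_i},$$
so the last inequality is Lemma 1 in dimension $2n_i$. ∎

*Proof of Lemma 3.* The first two assertions are immediate. Write $W=W_+-W_-$ and $q=\operatorname{tr}W_-$. If $p\ge1$, then
$$\|W-\Pi(W)\|_{\rm tr}=p-1+q\le p+q-\langle\operatorname{sign}W,Z\rangle=\langle E(W),W-Z\rangle.$$
If $p<1$, then $\Pi(W)-W=W_-+(1-p)I/n_i\succeq0$, and
$$\|W-\Pi(W)\|_{\rm tr}=q+1-p=\langle-I,W-Z\rangle.$$
In both cases $\|W-\Pi(W)\|_{\rm tr}\le\|W-Z\|_{\rm tr}$. The triangle inequality gives the last claim. ∎

*Proof of Lemma 4.* Let $\zeta_t=\Phi_t-F(X_t)$. By monotonicity,
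$$|J|\,G(\bar X_J)\le\max_{Z\in\mathcal X}\sum_{t\in J}\langle F(X_t),X_t-Z\rangle\le\sum_i\operatorname{Reg}_i(J)-\sum_{t\in J}\langle\zeta_t,X_t\rangle+\sum_i\Big\|\sum_{t\in J}\zeta_{i,t}\Big\|_2.$$
The middle sum has mean zero.

The $\zeta_{i,t}$ are martingale differences with $\mathbb E\|\zeta_{i,t}\|_2^2\le4$. By Lemma 2, $\mathbb E\,\psi(\eta\sum_{t\in J}\zeta_{i,t})\le2\eta^2|J|$ for every $\eta>0$. Hence
$$\mathbb E\Big\|\sum_{t\in J}\zeta_{i,t}\Big\|_2\le\frac L\eta+2\eta|J|.$$
The choice $\eta=\sqrt{L/(2|J|)}$ makes the right-hand side at most $3\sqrt{L|J|}$. ∎
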